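\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Hs}{\mathcal{H}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\Haus}{Haus}
\DeclareMathOperator{\zer}{zer}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{An exact perturbation criterion for the Tikhonov-like regularization of dynamical systems associated with nonexpansive operators}
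\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the system $-\dot x=x-T_t(x)+\eps(t)(x-y(t))$, where $(T_t)$ is a family of nonexpansive operators. P\'erez-Aros and Vilches proved strong convergence when the data vary slowly and $T_t-T=o(\eps(t))$ along a reference curve. We determine exactly which values of $T_t$ along a curve guarantee strong convergence. Our criterion is sufficient on every closed convex subset of a Hilbert space. For operators on a separable infinite-dimensional space it is also necessary, whatever the limit operator $T$. It requires no regularity of $\eps$ or $y$, and it admits oscillating errors, and displacements of the fixed point set, of size $o(\sqrt{\eps(t)})$. We apply it to forward-backward and projected gradient systems. For the latter, the admissible Hausdorff error in the constraint improves from $o(\eps^2)$ to the optimal order $o(\eps)$.
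\end{abstract}

\section{Introduction}\label{intro}

Let $\Hs$ be a real Hilbert space, $D\subset\Hs$ a nonempty closed convex set, and $T\colon D\to D$ a nonexpansive operator with $\Fix T\ne\emptyset$. The fixed points of $T$ are the equilibria of
\begin{equation}\label{KM}
-\dot x(t)=x(t)-T(x(t)).
\end{equation}
Special cases are the projected gradient system of Antipin \cite{Antipin} and Bolte \cite{Bolte} and the forward-backward system of Abbas and Attouch \cite{AA}. The trajectories of \eqref{KM} converge weakly \cite{BotCs}. To obtain strong convergence when $T$ is only known approximately, P\'erez-Aros and Vilches \cite{PV} introduced the system
\begin{equation}\label{DS}
\left\{
\begin{aligned}
-\dot x(t)&=x(t)-T_t(x(t))+\eps(t)(x(t)-y(t))\quad\text{a.e. }t\ge0,\\
x(0)&=x_0\in D,
\end{aligned}\right.
\end{equation}
where the operators $T_t\colon D\to D$ are nonexpansive and $y(t)\in D$ tends to some $\bar y$. Their main result \cite[Theorem~1]{PV} states that $x(t)\to\proj_{\Fix T}(\bar y)$. It assumes that $\eps$ is positive, absolutely continuous, nonintegrable and decreases to $0$, and it requires
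\begin{equation}\label{PVcond}
\|T_t(z(t))-T(z(t))\|+\|y(t)-\bar y\|+\|\dot y(t)\|+\frac{|\dot\eps(t)|}{\eps(t)}\,d_{\Fix T}(\bar y)=o(\eps(t)),
\end{equation}
where $z(t)$ is the solution of $z-T(z)+\eps(t)(z-\bar y)=0$.

For a fixed operator, much is known about the role of $\eps$. After the work of Attouch and Cominetti \cite{AC}, Cominetti, Peypouquet and Sorin \cite{CPS} showed that, for maximal monotone operators, it is enough that $\eps$ vanish, be nonintegrable and have bounded variation. Relaxation parameters were added in \cite{BGMS}, and rates for the residual were obtained in \cite{BN}. Less is known about the role of the family $(T_t)$. Attouch, Cabot and Czarnecki \cite{ACC} prove weak ergodic convergence of nonautonomous monotone flows when a Br\'ezis--Haraux gap is integrable, and strong convergence of certain subgradient flows. In discrete time, the usual hypotheses are that the errors are summable or small compared with the regularization parameter \cite{Xu,BM}, or that the operators have common fixed points \cite{BotMeier}. All of these are sufficient conditions. We know of no earlier condition on $(T_t)$ that is also necessary.

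Condition \eqref{PVcond} involves $T_t$ only through its values along one curve. We therefore ask the following question. \emph{Given curves $z(t)\to p$ and $u(t)\to p$, when does the information $T_t(z(t))=u(t)$ force the trajectories of \eqref{DS} to converge to $p$?}

Our main result, Theorem~\ref{main}, answers it. Let $r=u-z+\eps(y-z)$ be the vector field of \eqref{DS} along $z$, and cut $\R_+$ into consecutive intervals $I_j$ with $\int_{I_j}\eps=1$. If nothing else is known about the family, the condition is
\begin{equation}\label{ROF}
\inf_q\ \limsup_{j\to\infty}\int_{I_j}\big(\|q-z\|^2+\|r-\dot q\|\big)\,dt=0,
\end{equation}
where $q$ ranges over curves with $q(t)\to p$ and $\dot q(t)\to0$. If one also knows that $T_t\to T$ pointwise, with no rate, the second norm is replaced by a smaller support function which discounts the directions normal to $\Fix T$. In both cases the condition is always sufficient, and it is necessary when $D=\Hs$ is separable and infinite-dimensional. Necessity means that, when the condition fails, some family with the given data has no trajectory converging to $p$.

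The theorem of \cite{PV} corresponds to the choice $q=z$ in \eqref{ROF}. Other choices use the quadratic term and reach errors much larger than $\eps$. For instance, let $T_t\to T$ pointwise and $p=\proj_{\Fix T}(\bar y)$. Then $d_{\Fix T_t}(p)=o(\sqrt{\eps(t)})$ suffices. For $\eps(t)=1/t$, an error $T_t(p)-p=t^{-b}\cos(t)\,e$ is admissible for $b>1/2$, instead of $b>1$. Both thresholds are sharp.

Several of our tools are classical. The use of weak cluster points and of a two-case argument comes from the literature on Tikhonov and Halpern methods \cite{CPS,Xu,Mainge}. Absorbing an oscillating error into a corrector is standard in stochastic approximation, where exact noise conditions are known for a fixed vector field with an attracting zero \cite{WCK}. The functional in \eqref{ROF} is of Rudin--Osher--Fatemi type \cite{ROF}, and we use a variant of its well-known duality \cite{Chambolle}. The main new step is to turn a solution of the dual problem into a family of nonexpansive operators that converges to a prescribed $T$ and keeps the trajectories from converging to $p$.

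Section~\ref{prelim} contains notation and three lemmas. Section~\ref{families} deals with families of nonexpansive operators. The main theorem and its explicit forms are in Section~\ref{tik}, and the applications are in Section~\ref{appl}. Section~\ref{concl} discusses the limits of the results.

\section{Notation and preliminaries}\label{prelim}

We write $\B$ for the closed unit ball of $\Hs$, and $d_S$, $\proj_S$, $N(S;\cdot)$ and $\sigma_S$ for the distance, projection, normal cone and support function of a set $S$. All functions of time are assumed strongly measurable. Statements about derivatives are understood outside a null set.

Throughout the paper, $\eps\colon\R_+\to\R_+$ is locally integrable and
\[
\lim_{t\to+\infty}\eps(t)=0,\qquad\int_0^{+\infty}\eps(t)\,dt=+\infty .
\]
Put $E(t):=\int_0^t\eps$, $t_j:=\min\{t:E(t)=j\}$ and $I_j:=[t_j,t_{j+1}]$. For $f\ge0$ let
\[
\M(f):=\limsup_{j\to\infty}\int_{I_j}f(t)\,dt,
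\]
and call $f$ \emph{negligible} if $\M(f)=0$. The functional $\M$ is monotone and sublinear, and $\M(\eps)=1$. Hence the sum of an integrable function and a function of order $o(\eps)$ is negligible.

\begin{lemma}\label{gronwall}
Let $\theta\ge0$ be locally absolutely continuous, let $f,\gamma\ge0$, and let $\gamma$ be negligible. If $\dot\theta+\frac12\eps\theta\le\gamma\theta+f$ for large $t$, then $\limsup_{t\to+\infty}\theta(t)\le4\M(f)$.
\end{lemma}
\begin{proof}
We may assume $\M(f)<\infty$. Let $f_j,\gamma_j$ be the integrals of $f,\gamma$ over $I_j$. For large $j$, Gronwall's inequality gives
\[
\theta(t_{j+1})\le \exp(\gamma_j)\big(\exp(-\tfrac12)\theta(t_j)+f_j\big),\qquad \max_{I_j}\theta\le \exp(\gamma_j)\big(\theta(t_j)+f_j\big).
\]
The result follows because $\gamma_j\to0$ and $1+(1-\exp(-\frac12))^{-1}<4$.
\end{proof}

Let $C\subset\Hs$ be closed and convex and let $p\in C$. For a finite-dimensional subspace $V$ and $\delta\in(0,1]$, define
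\[
\rho_V(\xi):=\inf_{c\in C}\|\proj_V(\xi-(c-p))\|,\qquad K_{V,\delta}:=\{\xi\in\B:\rho_V(\xi)\le\delta\},\qquad\sigma_{V,\delta}:=\sigma_{K_{V,\delta}} .
\]
The function $\rho_V$ is convex, $1$-Lipschitz and weakly continuous. It vanishes on $C-p$, in particular at $0$, and it is invariant under translations by $V^\perp$. Thus $K_{V,\delta}$ is the part of $\B$ lying in a closed convex weak neighborhood of $C-p$. We have
\begin{equation}\label{sigma}
\delta\|m\|\le\sigma_{V,\delta}(m)\le\|m\|\quad(m\in\Hs),\qquad\quad\sigma_{V,\delta}(n)\le\delta\|n\|\quad(n\in N(C;p)\cap V),
\end{equation}
since $\delta\B\subset K_{V,\delta}\subset\B$ and $\ip n\xi\le\|n\|\rho_V(\xi)$ for such $n$. If $C=\Hs$, then $\sigma_{V,\delta}$ is the norm.

The next two lemmas are used only for necessity. The first is the duality statement.

\begin{lemma}\label{dual}
Let $\Hs$ be separable, let $K\subset\B$ be nonempty, closed and convex, let $I$ be a compact interval, and let $\kappa>0$ and $k\colon I\to\kappa\B$. There is a $C^1$ curve $\phi\colon I\to K$, whose derivative is Lipschitz and vanishes at both endpoints, such that $\|\ddot\phi\|\le\kappa$, $\|\dot\phi\|\le\sqrt{2\kappa}$ and
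\begin{equation}\label{dualeq}
\int_I\ip k\phi=\int_I\Big(2\|\dot\phi\|^2+\sigma_K(k+2\ddot\phi)\Big).
\end{equation}
\end{lemma}
\begin{proof}
The functional $J(\psi):=\int_I(\ip k\psi-\|\dot\psi\|^2)$ is concave and continuous on $H^1(I;\Hs)$. On the closed convex set of $K$-valued curves its superlevel sets are bounded, so it has a maximizer $\phi$ on that set. Let $\Psi(\psi):=\kappa\int_Id_K(\psi)$. Since $\proj_K$ is nonexpansive, every $\psi\in H^1(I;\Hs)$ satisfies
\[
J(\psi)-\Psi(\psi)\le J(\proj_K\circ\,\psi)\le J(\phi)=J(\phi)-\Psi(\phi).
\]
So $\phi$ maximizes $J-\Psi$ without constraints. The functional $\Psi$ is convex and continuous on $L^2(I;\Hs)$. By the chain rule and the formulas for the subdifferentials of integral functionals and distance functions \cite[Chapter~16]{BC}, there is $m\in L^2(I;\Hs)$ with
\[
m(t)\in\kappa\,\partial d_K(\phi(t))=N(K;\phi(t))\cap\kappa\B\ \text{ a.e.},\qquad\int_I\ip{k-m}\psi=2\int_I\ip{\dot\phi}{\dot\psi}\ \text{ for all }\psi\in H^1(I;\Hs).
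\]
The last identity says that $m=k+2\ddot\phi$ and that $\dot\phi$ vanishes at the endpoints. In particular $\|\ddot\phi\|\le\kappa$. Taking $\psi=\phi$ and using $\ip m\phi=\sigma_K(m)$ gives \eqref{dualeq}.

Finally, extend $\phi$ to $\R$ by constants. Taylor's formula for $\phi(t+s)-\phi(t-s)$ gives $2s\|\dot\phi(t)\|\le2+\kappa s^2$ for all $s>0$. Take $s=\sqrt{2/\kappa}$.
\end{proof}

The second lemma uses a spare direction to convert a positive dual value into growth of the norm.

\begin{lemma}\label{gain}
Let $\Hs$ be infinite-dimensional, $V$ a finite-dimensional subspace, $I$ a compact interval and $\kappa,c\in(0,1]$. Let $k\colon I\to\kappa\B$, and let $\phi\colon I\to\B$ be a $C^1$ curve with $\|\dot\phi\|\le\kappa$ and
\[
\int_I\Big(\tfrac12\|k\|^2+2\ip k\phi-2\|\dot\phi\|^2\Big)>c .
\]
Then there are $[s,s']\subset I$ and a Lipschitz curve $w\colon[s,s']\to\Hs$ such that
\begin{enumerate}
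\item[(i)] $w-\phi\in V^\perp$, $\|w\|\ge100$ and $\|\dot w\|\le4\kappa$;
\item[(ii)] $\|w+\dot w\|\le\|w+k\|$;
\item[(iii)] $\|w(s)\|^2=10^4$ and $\|w(s')\|^2=10^4+c$.
\end{enumerate}
\end{lemma}
\begin{proof}
For a unit vector $e\in V^\perp$ put $\psi:=\phi-\ip\phi ee$, $\chi:=|\ip ke|$ and
\[
G(t):=\int_{\min I}^t\Big(\tfrac12\|k\|^2+2\ip k\psi-2\|\dot\psi\|^2-300\chi\Big).
\]
We have $\|\psi\|\le1$, $\|\dot\psi\|\le\|\dot\phi\|$ and $\ip k\psi\ge\ip k\phi-\chi$. By dominated convergence, $\int_I\chi\to0$ as $e$ runs through an orthonormal sequence in $V^\perp$. We can therefore fix $e$ with $G(\max I)>c$. Let $s'$ be the first time at which $G=c$, and let $s$ be the last zero of $G$ before $s'$. On $[s,s']$ we have $0\le G\le1$, and we define
\[
\lambda:=\big(10^4+G-\|\psi\|^2\big)^{1/2}\in[99,101],\qquad w:=\psi+\lambda e .
\]
Then $w-\phi\in V^\perp$ and $\|w\|^2=10^4+G$, which gives (iii). Moreover,
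\[
|\dot\lambda|\le\frac{|\dot G|+2\|\dot\psi\|}{198}\le\frac{\frac52\|k\|+4\|\dot\psi\|+300\chi}{198}\le\frac{\|k\|+\|\dot\psi\|}{40}+2\chi .
\]
This completes (i). It also shows that $\dot\lambda^2\le\frac12\|k\|^2+\|\dot\psi\|^2+12\chi$. Hence
\[
\|w+k\|^2-\|w+\dot w\|^2=2\ip kw+\|k\|^2-\dot G-\|\dot\psi\|^2-\dot\lambda^2\ge\tfrac12\|k\|^2+\|\dot\psi\|^2+98\chi-\dot\lambda^2\ge0,
\]
which is (ii).
\end{proof}

\section{Dynamical systems associated with families of nonexpansive operators}\label{families}

By a \emph{family} we mean nonexpansive operators $T_t\colon D\to D$, $t\ge0$, such that $t\mapsto T_t(x)$ is locally integrable for every $x\in D$. The anchor $y\colon\R_+\to D$ is always such that $\eps y$ is locally integrable.

\begin{proposition}\label{wellposed}
The system \eqref{DS} has a unique locally absolutely continuous solution with values in $D$. If $x$ and $\bar x$ solve the differential equation on an interval, then $\exp(E(t))\|x(t)-\bar x(t)\|$ is nonincreasing on it.
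\end{proposition}
\begin{proof}
Existence and invariance of $D$ are proved in \cite[Proposition~4]{PV}. Since $\Id-T_t$ is monotone, $\frac d{dt}\|x-\bar x\|^2\le-2\eps\|x-\bar x\|^2$, which gives the rest.
\end{proof}

\begin{definition}
A closed convex set $C\subset\Hs$ \emph{confines} the family $(T_t)$ if $c\in C$ whenever there are $s_n\to+\infty$ and $x_n\in D$ with $x_n\rightharpoonup c$ and $x_n-T_{s_n}(x_n)\to0$.
\end{definition}

The set $\Hs$ confines every family. The usual proof of the demiclosedness principle gives a smaller set for convergent families.

\begin{proposition}\label{demi}
If $T_t\to T$ pointwise on $D$, then $\Fix T$ confines $(T_t)$.
\end{proposition}
\begin{proof}
With the notation of the definition, $c\in D$ and
\[
\|x_n-T(c)\|\le\|x_n-T_{s_n}(x_n)\|+\|x_n-c\|+\|T_{s_n}(c)-T(c)\|=\|x_n-c\|+o(1).
\]
Thus $\|c-T(c)\|^2=\|x_n-T(c)\|^2-\|x_n-c\|^2-2\ip{x_n-c}{c-T(c)}\le o(1)$.
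\end{proof}

In the opposite direction, every nonexpansive operator is a pointwise limit of nonexpansive operators that fix a whole weak neighborhood of its fixed point set.

\begin{proposition}\label{thick}
Let $\Hs$ be separable and let $T\colon\Hs\to\Hs$ be nonexpansive with $T(0)=0$. Define $\rho_V$ using $C=\Fix T$ and $p=0$. There are nonexpansive operators $S_i\colon\Hs\to\Hs$, finite-dimensional subspaces $V_i$ and numbers $\delta_i\in(0,1]$ such that $S_i\to T$ pointwise and
\[
S_i(\xi)=\xi\quad\text{whenever }\rho_{V_i}(\xi)\le2\delta_i .
\]
\end{proposition}
\begin{proof}
If $C=\Hs$, take $S_i=\Id$. Otherwise let $(a_l)$ be a dense sequence in $\Hs\setminus C$. Fix $i\ge1$, and set
\[
U_i:=(1-\tfrac1i)T+\tfrac1i\proj_C,\qquad V_i:=\operatorname{span}\{a_l-U_i(a_l):l\le i\}.
\]
For $l\le i$, the function $A_l(\xi):=\|U_i(a_l)-\xi\|^2-\|a_l-\xi\|^2$ is affine, with gradient $2(a_l-U_i(a_l))\in V_i$. For $c\in C$ we have $\|T(a_l)-c\|\le\|a_l-c\|$ and $\|\proj_C(a_l)-c\|^2\le\|a_l-c\|^2-d_C^2(a_l)$. By convexity of the squared norm, $A_l(c)\le-d_C^2(a_l)/i$. Therefore
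\[
A_l(\xi)\le-d_C^2(a_l)/i+2\|a_l-U_i(a_l)\|\,\rho_{V_i}(\xi)\quad\text{for all }\xi\in\Hs .
\]
Choose $\delta_i$ so small that $A_1,\dots,A_i$ are negative on $W_i:=\{\rho_{V_i}\le2\delta_i\}$. Then $a_1,\dots,a_i\notin W_i$, and the map equal to $\Id$ on $W_i$ and to $U_i$ on $\{a_1,\dots,a_i\}$ is nonexpansive. By the Kirszbraun--Valentine theorem \cite{Valentine}, a nonexpansive map from a subset of $\Hs$ into $\Hs$ has a nonexpansive extension to $\Hs$. Let $S_i$ be such an extension. Then $S_i\to T$ on the dense set $C\cup\{a_l:l\ge1\}$, and hence everywhere.
\end{proof}

\section{Tikhonov-like regularization}\label{tik}

We now describe the information available about the family.

\begin{assumption}\label{ass}
We have $\eps(t)y(t)\to0$, and $z,u\colon\R_+\to\Hs$ are functions that converge to the same point $p\in D$ as $t\to+\infty$.
\end{assumption}

We say that a family $(T_t)$ is \emph{compatible} with $(z,u)$ if there is a negligible function $\gamma$ such that, for large $t$,
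\begin{equation}\label{compat}
\|T_t(x)-u(t)\|^2\le\|x-z(t)\|^2+\gamma(t)\big(1+\|x-p\|^2\big)\quad\text{for all }x\in D .
\end{equation}
The basic case is $T_t(z(t))=u(t)$, with $\gamma=0$. The slack $\gamma$ plays the role of the Br\'ezis--Haraux gap in \cite{ACC} and is used in Section~\ref{appl}.

Under Assumption~\ref{ass}, the \emph{residual}
\[
r(t):=u(t)-z(t)+\eps(t)(y(t)-z(t))
\]
tends to $0$. A \emph{corrector} is a locally absolutely continuous curve $q\colon\R_+\to\Hs$ with $q(t)\to p$ and $\dot q(t)\to0$. For a closed convex set $C\ni p$ we define
\begin{equation}\label{Delta}
\Delta_C:=\inf_{q,V,\delta}\ \M\Big(\|q-z\|^2+\sigma_{V,\delta}(r-\dot q)\Big)\in[0,+\infty],
\end{equation}
where $q$ is a corrector, $V$ is a finite-dimensional subspace and $\delta\in(0,1]$. Condition \eqref{ROF} reads $\Delta_\Hs=0$. The following bounds suffice to decide whether $\Delta_C$ vanishes in most of our examples.

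\begin{proposition}\label{bounds}
Let Assumption~\ref{ass} hold.
\begin{enumerate}
\item[(i)] For every corrector $q$ and every $n\in N(C;p)$,
\[
\Delta_C\le\M\big(\|q-z\|^2+\|r-\dot q-\eps n\|\big).
\]
\item[(ii)] If $\phi_j\colon I_j\to\B$ are $C^1$ curves with $\max_{I_j}\rho_V(\phi_j)\to0$ for every $V$, then
\[
\Delta_C\ge\limsup_{j\to\infty}\int_{I_j}\Big(\ip r{\phi_j}+\ip{z-p}{\dot\phi_j}-\tfrac14\|\dot\phi_j\|^2\Big).
\]
\end{enumerate}
\end{proposition}
\begin{proof}
(i) For $V=\R n$, \eqref{sigma} gives $\sigma_{V,\delta}(r-\dot q)\le\|r-\dot q-\eps n\|+\delta\eps\|n\|$. Let $\delta\to0$.

(ii) Fix $q,V,\delta$. For large $j$ the curve $\phi_j$ lies in $K_{V,\delta}$, so an integration by parts gives
\[
\int_{I_j}\sigma_{V,\delta}(r-\dot q)\ge\int_{I_j}\ip{r-\dot q}{\phi_j}=\int_{I_j}\big(\ip r{\phi_j}+\ip{q-p}{\dot\phi_j}\big)+o(1).
\]
Now use $\|q-z\|^2+\ip{q-z}{\dot\phi_j}\ge-\frac14\|\dot\phi_j\|^2$.
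\end{proof}

\begin{remark}\label{recover}
The hypotheses of \cite[Theorem~1]{PV} imply $\Delta_\Hs=0$. Take the curve $z$ of \eqref{PVcond} and $u(t)=T_t(z(t))$. By \cite[Lemma~2 and Proposition~1]{PV}, $z(t)\to p=\proj_{\Fix T}(\bar y)$, and $z$ is locally absolutely continuous with $\|\dot z\|\le d_{\Fix T}(\bar y)|\dot\eps|/\eps=o(\eps)$. Moreover $r=T_t(z)-T(z)+\eps(y-\bar y)=o(\eps)$. So Proposition~\ref{bounds}(i) applies with $q=z$ and $n=0$.
\end{remark}

We can now state the main result.

\begin{theorem}\label{main}
Let Assumption~\ref{ass} hold.
\begin{enumerate}
\item[(a)] Let $(T_t)$ be a family compatible with $(z,u)$ and confined by a closed convex set $C\ni p$. Then every solution of \eqref{DS} satisfies
\[
\limsup_{t\to+\infty}\|x(t)-p\|\le12\Delta_C+\sqrt{12\Delta_C}.
\]
In particular, $x(t)\to p$ strongly if $\Delta_C=0$.
\item[(b)] Let $D=\Hs$ be separable and infinite-dimensional, let $z,u$ be locally integrable, and let $T\colon\Hs\to\Hs$ be any nonexpansive operator with $T(p)=p$. If $\Delta_{\Fix T}>0$, there is a family with $T_t(z(t))=u(t)$ for all $t$ and $T_t\to T$ pointwise, for which no solution of \eqref{DS} converges strongly to $p$.
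\end{enumerate}
\end{theorem}

In the setting of (b), the theorem and Proposition~\ref{demi} give the two equivalences announced in the introduction. Among the families with $T_t(z(t))=u(t)$,
\begin{align*}
x(t)\to p\text{ for every family converging pointwise to }T&\iff\Delta_{\Fix T}=0,\\
x(t)\to p\text{ for every family}&\iff\Delta_\Hs=0 .
\end{align*}
For the second, apply (b) with $T=\Id$. The first shows that the admissible data depend on $T$ only through $\Fix T$. By Remark~\ref{recover}, part (a) contains \cite[Theorem~1]{PV}.

\begin{proof}[Proof of (a)]
We may assume $\Delta_C<\infty$. Fix $q,V,\delta$ for which the expression in \eqref{Delta} is finite, and set
\[
\xi:=x-q,\quad\theta:=\|\xi\|^2,\quad g:=q-z,\quad m:=r-\dot q,\quad a:=(x-z)-(T_t(x)-u).
\]
Equation \eqref{DS} becomes $\dot\xi=-a+m-\eps(\xi+g)$. For large $t$ we have $\eps\le1$ and $\|q-p\|\le1$, and expanding \eqref{compat} gives
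\[
2\ip a{\xi+g}\ge\|a\|^2-3\gamma(1+\theta).
\]
Using $2\ip ag\le\frac12\|a\|^2+2\|g\|^2$ and $-2\ip g\xi\le\theta+\|g\|^2$, we obtain
\begin{equation}\label{energy}
\dot\theta+\eps\theta+\tfrac12\|a\|^2\le3\|g\|^2+2\ip m\xi+3\gamma(1+\theta).
\end{equation}

\emph{Step 1: the trajectory is bounded.} By \eqref{energy}, the function $\vartheta:=\sqrt{1+\theta}$ satisfies
\[
\dot\vartheta+\tfrac12\eps\vartheta\le\tfrac32\gamma\vartheta+\tfrac12\eps+\tfrac32\|g\|^2+\|m\| .
\]
Since $\|m\|\le\sigma_{V,\delta}(m)/\delta$, Lemma~\ref{gronwall} shows that $\ell:=\limsup_{t\to+\infty}\|x(t)-p\|$ is finite. The number $R:=1+\ell$ does not depend on $q,V,\delta$, and $\|\xi(t)\|\le R$ for large $t$.

\emph{Step 2: the term $\ip m\xi$.} There is $\eta>0$ such that, for large $t$,
\[
\|a(t)\|\le\eta\ \Longrightarrow\ \rho_V(\xi(t))\le\delta .
\]
Otherwise there are $s_n\to+\infty$ with $a(s_n)\to0$ and $\rho_V(\xi(s_n))>\delta$. Then $x(s_n)-T_{s_n}(x(s_n))\to0$, so a subsequence of $x(s_n)$ converges weakly to some $c\in C$. Along it, $\rho_V(\xi(s_n))\to\rho_V(c-p)=0$, a contradiction.

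Let $t$ be large. If $\|a(t)\|\le\eta$, then $\xi(t)/R\in K_{V,\delta}$, so $\ip m\xi\le R\,\sigma_{V,\delta}(m)$. If $\|a(t)\|>\eta$, then $2\ip m\xi\le2R\|m\|\le\frac12\|a\|^2$, because $m(t)\to0$. In both cases \eqref{energy} gives
\[
\dot\theta+\eps\theta\le3\gamma\theta+3\gamma+3R\big(\|g\|^2+\sigma_{V,\delta}(m)\big).
\]
By Lemma~\ref{gronwall}, $\ell^2\le12R\,\M(\|g\|^2+\sigma_{V,\delta}(m))$. Taking the infimum yields $\ell^2\le12(1+\ell)\Delta_C$, which implies the stated bound.
\end{proof}

\begin{proof}[Proof of (b)]
After a translation, $p=0$. Write $C:=\Fix T$. Let $b$ be the solution of
\[
\dot b=u+\eps y-(1+\eps)b,\qquad b(0)=0,
\]
and put $h:=b-z$. Since $u+\eps y\to0$, the functions $b$, $\dot b$ and $h$ tend to $0$. Also $r-\dot b=(1+\eps)h$. On each $I_j$ set
\[
\omega(t):=\exp(E(t)-j)\in[1,3],\qquad k:=\omega h .
\]
Choose positive numbers $\kappa_j\to0$ with $\|k\|\le\kappa_j$ on $I_j$ for all $j\ge j_0$.

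\emph{Step 1: dual curves.} Fix $V$ and $\delta$. For $j\ge j_0$, let $\phi_j$ be given by Lemma~\ref{dual} on $I_j$ with $K=K_{V,\delta}$. By \eqref{dualeq},
\[
\Lambda_j(V,\delta):=\int_{I_j}\Big(\tfrac12\|k\|^2+2\ip k{\phi_j}-2\|\dot\phi_j\|^2\Big)=\int_{I_j}\Big(\tfrac12\|k\|^2+2\|\dot\phi_j\|^2+2\sigma_{V,\delta}(k+2\ddot\phi_j)\Big).
\]
Define $q:=b-2\dot\phi_j/\omega$ on $I_j$ for $j\ge j_0$, and $q:=b$ before $t_{j_0}$. This is a corrector, because $\dot\phi_j$ vanishes at the endpoints of $I_j$ and both $\dot\phi_j$ and $\ddot\phi_j$ tend to $0$ uniformly. Since $\dot\omega=\eps\omega$, on $I_j$ we have
\[
q-z=\frac{k-2\dot\phi_j}\omega,\qquad r-\dot q=\frac{k+2\ddot\phi_j}\omega+\eps(q-z).
\]
Now $\|q-z\|^2\le2\|k\|^2+8\|\dot\phi_j\|^2$, and $\eps\|q-z\|$ is negligible. Hence
\begin{equation}\label{lower}
\Delta_C\le4\limsup_{j\to\infty}\Lambda_j(V,\delta)\quad\text{for all }V,\delta .
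\end{equation}

\emph{Step 2: the family.} Fix $c\in(0,1]$ with $4c<\Delta_C$, and take $S_i,V_i,\delta_i$ from Proposition~\ref{thick}. By \eqref{lower}, there are indices $j_1<j_2<\cdots$ such that $\Lambda_{j_i}(V_i,\delta_i)>c$ and the corresponding curve $\phi\colon I_{j_i}\to K_{V_i,\delta_i}$ satisfies
\[
\max\{\|k\|,\|\dot\phi\|\}\le\min\{\delta_i,1/i\}\quad\text{on }I_{j_i}.
\]
Lemma~\ref{gain} provides an interval $[s_i,s_i']\subset I_{j_i}$ and a curve $w_i$ on it. We set $\dot w_i:=k$ on the exceptional null set, so that the conclusions of that lemma hold at every point. Since $w_i-\phi\in V_i^\perp$ and $\omega\ge1$, we have
\[
\rho_{V_i}\big((w_i+k)/\omega\big)\le\rho_{V_i}(w_i+k)\le\rho_{V_i}(\phi)+\|k\|\le2\delta_i .
\]
Thus
\begin{equation}\label{fixed}
S_i\big((w_i+k)/\omega\big)=(w_i+k)/\omega\quad\text{on }[s_i,s_i'].
\end{equation}

For $v\ne0$ write $\hat v:=v/\|v\|$, and let $Q_v\xi:=\xi-2\ip\xi{\hat v}\hat v$ be the reflection in $v^\perp$. For $t\in[s_i,s_i')$ put $v_0:=w_i(t)+k(t)$ and $v_1:=w_i(t)+\dot w_i(t)$. Then $96\le\|v_1\|\le\|v_0\|$ and $\|v_0-v_1\|\le5/i$. Define
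\[
L_t:=\frac{\|v_1\|}{\|v_0\|}\,Q_{\hat v_0+\hat v_1}Q_{v_0},
\]
and let $L_t:=\Id$ for all other $t$. The product of the two reflections sends $\hat v_0$ to $\hat v_1$. So $L_t$ is linear, $\|L_t\|\le1$, and
\begin{equation}\label{Lt}
L_t(w_i+k)=w_i+\dot w_i\quad\text{on }[s_i,s_i').
\end{equation}
The map $t\mapsto L_t$ is measurable. Moreover $\|L_t-\Id\|\to0$, because $\|v_1\|/\|v_0\|\to1$, $\hat v_1-\hat v_0\to0$ and $Q_{v_0}^2=\Id$. Finally, set
\[
T_t(\xi):=u(t)+L_tS_i(\xi-z(t))\quad\text{for }t\in[t_{j_i},t_{j_{i+1}}),
\]
using $S_1$ also for $t<t_{j_1}$. Each $T_t$ is nonexpansive. Since $S_i(0)=0$, we have $T_t(z(t))=u(t)$, and $t\mapsto T_t(\xi)$ is locally integrable. Since $z,u\to0$, $L_t\to\Id$ and $S_i\to T$, we have $T_t\to T$ pointwise.

\emph{Step 3: no solution tends to $0$.} On $[s_i,s_i']$ let $\bar x:=b+w_i/\omega$. Then $\bar x-z=(w_i+k)/\omega$, so \eqref{fixed} and \eqref{Lt} give $T_t(\bar x)=u+(w_i+\dot w_i)/\omega$. Consequently
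\[
T_t(\bar x)-\bar x-\eps(\bar x-y)=\dot b+\frac{\dot w_i-\eps w_i}\omega=\dot{\bar x},
\]
and $\bar x$ solves the differential equation on $[s_i,s_i']$. Let $x$ be any solution of \eqref{DS}. By Proposition~\ref{wellposed}, the function $\omega\|\bar x-x\|=\|w_i-\omega(x-b)\|$ is nonincreasing on this interval. Lemma~\ref{gain}(iii) now gives
\[
3\|x(s_i)-b(s_i)\|+3\|x(s_i')-b(s_i')\|\ge\sqrt{10^4+c}-100>0\quad\text{for all }i.
\]
Since $b(t)\to0$, the solution $x$ does not converge strongly to $0$.
\end{proof}

When only the sizes of $z-p$ and $u-z$ are known, the criterion takes a simple form.

\begin{corollary}\label{size}
Let $T\colon D\to D$ be nonexpansive with $\Fix T\ne\emptyset$, let $y(t)\to\bar y$, and put $p:=\proj_{\Fix T}(\bar y)$. Let $f_1,f_2\ge0$ be bounded functions tending to $0$. Consider the families that converge pointwise to $T$ and are compatible with some pair $(z,u)$ such that, for large $t$,
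\[
\|z(t)-p\|\le f_1(t),\qquad\|u(t)-z(t)\|\le f_2(t).
\]
If $f_1^2+f_2$ is negligible, then for all these families every solution of \eqref{DS} converges strongly to $p$. If $D=\Hs$ is separable and infinite-dimensional, the converse holds, even when only families with $T_t(z(t))=u(t)$ are considered.
\end{corollary}
\begin{proof}
Let $C:=\Fix T$ and $n:=\bar y-p\in N(C;p)$. Then $r-\eps n=u-z+o(\eps)$. If $f_1^2+f_2$ is negligible, Proposition~\ref{bounds}(i) with $q\equiv p$ gives $\Delta_C=0$. Proposition~\ref{demi} and Theorem~\ref{main}(a) then give convergence.

For the converse, by Theorem~\ref{main}(b) it is enough to find $z,u$ within the given bounds with $\Delta_C>0$. Let $(e_j)$ be an orthonormal sequence. If $\M(f_2)>0$, take $z\equiv p$ and $u:=p+f_2e_j$ on $[t_j,t_{j+1})$. Since $e_j\rightharpoonup0$, Proposition~\ref{bounds}(ii) with $\phi_j\equiv e_j$ gives $\Delta_C\ge\M(f_2)$.

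If $\M(f_1^2)>0$, choose a function $\zeta\colon\R_+\to\{-1,1\}$ such that $|\int_{t_j}^t\zeta f_1|\le1/(1+|I_j|)$ for $t\in I_j$. To do so, cut $I_j$ into short intervals, split each into two parts on which $f_1$ has the same integral, and give these parts opposite signs. Take $z=u:=p+\zeta f_1e_1$. For every corrector $q$, an integration by parts shows that $\int_{I_j}\ip{z-p}{q-p}\to0$. Hence $\M(\|q-z\|^2)\ge\M(f_1^2)$, and so $\Delta_C\ge\M(f_1^2)$.
\end{proof}

In particular, for a pointwise convergent family, each of the conditions
\[
\|T_t(p)-p\|=o(\eps(t)),\qquad d_{\Fix T_t}(p)=o\big(\sqrt{\eps(t)}\big)
\]
is sufficient on its own, and in neither can $o$ be replaced by $O$. No monotonicity or regularity of $\eps$ and no rate for $y(t)\to\bar y$ are needed. For $T_t\equiv T$ this is the continuous-time counterpart of Suzuki's theorem on averaged Halpern iterations \cite{Suzuki}.

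The full criterion also detects cancellation, which bounds on the size of the error cannot do.

\begin{example}\label{osc}
Write $\tau=1+t$, and let $\eps=\tau^{-a}$ with $0<a\le1$. Let $y\equiv\bar y$, $C=\Fix T$ and $p=\proj_C(\bar y)$, and suppose that $p\pm e\in C$ for some $e\in\B\setminus\{0\}$. For $b,c>0$ take
\[
z\equiv p,\qquad u(t)=p+\tau^{-b}\cos(\tau^c)\,e .
\]
We claim that
\[
\Delta_C=0\iff b>a\ \text{ or }\ b+c>1+\tfrac a2 .
\]
For $c=1$ the condition is $b>a/2$. For $c\ge1+a/2$ every $b>0$ is admissible.

For sufficiency use Proposition~\ref{bounds}(i) with $n=\bar y-p$. If $b>a$, take $q\equiv p$. If $b+c>1+a/2$, take $q=p+c^{-1}\tau^{1-b-c}\sin(\tau^c)e$. Then $\|q-z\|^2=o(\eps)$, and $r-\dot q-\eps n=O(\tau^{-b-c})$ is integrable.

Now let $b\le a$ and $b+c\le1+a/2$. For $\eta\in(0,1]$, the curve $\phi=\eta\tau^{b-a}\cos(\tau^c)e$ lies in $(C-p)\cap\B$. It satisfies $\|\dot\phi\|^2\le(a+c)^2\eta^2\eps$. Since $\ip{\bar y-p}e=0$, we have $\ip r\phi=\eta\|e\|^2\eps\cos^2(\tau^c)$. An integration by parts gives $\int_0^t\eps\cos(2\tau^c)=o(E(t))$, so $\M(\eps\cos^2(\tau^c))\ge\frac12$. By Proposition~\ref{bounds}(ii), $\Delta_C\ge\frac12\eta\|e\|^2-\frac14(a+c)^2\eta^2$, which is positive for small $\eta$.
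\end{example}

\section{Applications}\label{appl}

We turn to the two systems treated in \cite[Section~5]{PV}. Let $\Phi_t,\Phi\colon\Hs\to\R\cup\{+\infty\}$ be proper, convex and lower semicontinuous, with domains contained in $D$. Let $B_t,B\colon D\to\Hs$ be $\beta$-cocoercive, that is, $\ip{Bx-Bx'}{x-x'}\ge\beta\|Bx-Bx'\|^2$ on $D$, and likewise for $B_t$. For $\mu\in(0,2\beta)$ the operators
\[
T_t:=\prox_{\mu\Phi_t}\circ(\Id-\mu B_t),\qquad T:=\prox_{\mu\Phi}\circ(\Id-\mu B)
\]
are nonexpansive from $D$ to $D$, and $\Fix T=\zer(\partial\Phi+B)$. Throughout this section we assume that this set is nonempty, that $t\mapsto T_t(x)$ is locally integrable for each $x\in D$, and that $y(t)\to\bar y$. We put $p:=\proj_{\zer(\partial\Phi+B)}(\bar y)$. The system \eqref{DS} becomes
\begin{equation}\label{FB}
-\dot x(t)=x(t)-\prox_{\mu\Phi_t}\big(x(t)-\mu B_tx(t)\big)+\eps(t)(x(t)-y(t)),\qquad x(0)\in D .
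\end{equation}
Recall that $\nu\in\partial_\eta\Phi(z)$ means that $\Phi(v)\ge\Phi(z)+\ip\nu{v-z}-\eta$ for all $v\in\Hs$.

\begin{theorem}\label{main2}
Assume that
\begin{enumerate}
\item[(i)] $\prox_{\mu\Phi_t}\to\prox_{\mu\Phi}$ pointwise on $\Hs$, and $B_t\to B$ pointwise on $D$;
\item[(ii)] there are $z(t)\to p$, $\nu(t)\to-Bp$ and $\eta(t)\ge0$ such that $\nu(t)\in\partial_{\eta(t)}\Phi_t(z(t))$ for large $t$, and $\|z(t)-p\|^2+\eta(t)+\|B_tp+\nu(t)\|$ is negligible.
\end{enumerate}
Then every solution of \eqref{FB} converges strongly to $p$.
\end{theorem}
\begin{proof}
By (i), $T_t\to T$ pointwise. By Corollary~\ref{size}, it suffices to show that $(T_t)$ is compatible with $(z,z)$. Fix $x\in D$ and a large $t$, and put $v:=T_t(x)$, $d:=B_tx-B_tp$ and $s:=\mu\|B_tp+\nu\|$. Since $(x-\mu B_tx-v)/\mu\in\partial\Phi_t(v)$ and $\nu\in\partial_\eta\Phi_t(z)$, adding the two subgradient inequalities gives
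\[
\|v-z\|^2\le\ip{x-z-\mu(B_tx+\nu)}{v-z}+\mu\eta .
\]
By Young's inequality,
\[
\|v-z\|^2\le\big(\|x-z-\mu d\|+s\big)^2+2\mu\eta\le(1+s)\big(\|x-z-\mu d\|^2+s\big)+2\mu\eta .
\]
Cocoercivity gives $\ip d{x-p}\ge\beta\|d\|^2$, so
\begin{align*}
\|x-z-\mu d\|^2&\le\|x-z\|^2-\mu(2\beta-\mu)\|d\|^2+2\mu\|d\|\,\|z-p\|\\
&\le\|x-z\|^2+\frac\mu{2\beta-\mu}\|z-p\|^2 .
\end{align*}
Since $s\to0$ and $z\to p$, inequality \eqref{compat} holds with $u=z$ and with $\gamma$ a constant multiple of $\|z-p\|^2+\eta+s$.
\end{proof}

\begin{remark}
Take $z(t)=\prox_{\mu\Phi_t}(p-\mu Bp)$, $\nu=(p-z)/\mu-Bp$ and $\eta=0$. Given (i), condition (ii) then holds as soon as $\|z(t)-p\|+\|B_tp-Bp\|$ is negligible. This contains \cite[Theorem~2]{PV}, where the rate $o(\eps)$ is required uniformly on bounded or compact sets, together with $\dot\eps/\eps^2\to0$.
\end{remark}

Now let $\Phi_t,\Phi$ be the indicator functions of nonempty closed convex sets $\Omega_t,\Omega\subset D$. Let $B_t=\nabla\varphi_t$ and $B=\nabla\varphi$, where $\varphi_t,\varphi$ are convex and have $1/\beta$-Lipschitz gradients on an open convex set containing $D$. Such gradients are $\beta$-cocoercive \cite[Proposition~7]{PV}. Then \eqref{FB} is the projected gradient system
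\begin{equation}\label{PG}
-\dot x(t)=x(t)-\proj_{\Omega_t}\big(x(t)-\mu\nabla\varphi_t(x(t))\big)+\eps(t)(x(t)-y(t)),\qquad x(0)\in D,
\end{equation}
and $p$ is the minimizer of $\varphi$ over $\Omega$ closest to $\bar y$. In \cite[Theorem~3]{PV} the sets are uniformly bounded and their Hausdorff distance satisfies $\Haus(\Omega_t,\Omega)=o(\eps(t)^2)$. We remove the boundedness and reach the order $o(\eps)$. This order is familiar from the stationary regularization of variational inequalities \cite{AR}; for iterative methods on perturbed sets, see \cite{AKL}.

\begin{theorem}\label{main3}
Assume that $\nabla\varphi_t\to\nabla\varphi$ pointwise on $D$, that $\Haus(\Omega_t,\Omega)\to0$, and that
\[
\Haus(\Omega_t,\Omega)+\|\nabla\varphi_t(p)-\nabla\varphi(p)\|
\]
is negligible. Then every solution of \eqref{PG} converges strongly to $p$.
\end{theorem}
\begin{proof}
Moreau's inequality \cite[(2.17)]{Moreau},
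\[
\|\proj_{\Omega_t}(\xi)-\proj_\Omega(\xi)\|^2\le2\big(d_{\Omega_t}(\xi)+d_\Omega(\xi)\big)\Haus(\Omega_t,\Omega),
\]
gives condition (i) of Theorem~\ref{main2}. Take $z(t):=\proj_{\Omega_t}(p)$ and $\nu:=-\nabla\varphi(p)\in N(\Omega;p)$. Then $\|z-p\|\le\Haus(\Omega_t,\Omega)$, and for $v\in\Omega_t$,
\[
\ip\nu{v-z}=\ip\nu{v-\proj_\Omega(v)}+\ip\nu{\proj_\Omega(v)-p}+\ip\nu{p-z}\le2\|\nu\|\Haus(\Omega_t,\Omega).
\]
So condition (ii) holds with $\eta=2\|\nu\|\Haus(\Omega_t,\Omega)$.
\end{proof}

\begin{example}
The order $o(\eps)$ cannot be replaced by $O(\eps)$, even in the plane. Let $D=\Hs=\R^2$, $\eps\le1$, $y\equiv0$, $\mu=\beta=1$ and $\varphi_t(x)=\varphi(x)=x_2$. For $\kappa\in(0,1)$ put
\[
\Omega=[-1,1]\times\{0\},\qquad\Omega_t=\Big\{s\big(\sqrt{1-\kappa^2\eps(t)^2},-\kappa\eps(t)\big):|s|\le1\Big\}.
\]
Then $\Haus(\Omega_t,\Omega)=O(\eps)$, $\Fix T=\Omega$ and $p=0$. At the point $p':=(\kappa,0)$, a direct computation gives
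\[
T_t(p')-p'-\eps p'=\eps\,(0,-\kappa^2)+O(\eps^2),
\]
and $(0,-\kappa^2)\in N(\Omega;p')$. Apply Proposition~\ref{bounds}(i) and Theorem~\ref{main}(a) at $p'$, with $z=q\equiv p'$ and $u=T_t(p')$. Every solution of \eqref{PG} converges to $p'\ne p$.
\end{example}

\section{Conclusions and final remarks}\label{concl}

We have replaced the hypotheses of \cite[Theorem~1]{PV} by the condition $\Delta_C=0$. In a separable infinite-dimensional space, no weaker condition on the values of the family along a curve can guarantee convergence, whatever the limit operator. The condition is quadratic in the displacement of the curve and linear in the remaining error, which accounts for the two thresholds $\sqrt\eps$ and $\eps$.

Necessity concerns all families with the given data, so a family with additional structure may converge although $\Delta_{\Fix T}>0$. The dimension hypothesis in Theorem~\ref{main}(b) also cannot simply be dropped. If $D=\Hs$ is finite-dimensional and $T\equiv p$, pointwise convergence is locally uniform. For each $\eta>0$ and large $t$, we then have $\|T_t(x)-p\|\le\|x-p\|-\eta/2$ whenever $\|x-p\|\ge\eta$, so every trajectory converges to $p$. We have not determined the exact condition in finite dimension, nor for a general $T$ when the family converges uniformly on bounded sets. In both cases Theorem~\ref{main}(a) remains a sufficient condition.

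\end{document}
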